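# Exact Minimax Rates for Estimating the Fisher Information and the MMSE in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown random signal is observed $n$ times in Gaussian noise, and the Fisher information of the observation is to be estimated. For scalar signals, Cao, Dytso, Fauß, Poor, and Feng guarantee errors slightly above $n^{-1/18}$ under a second moment and $n^{-1/6}$ under sub-Gaussian tails. This paper finds the minimax error in both cases, up to constants and uniformly over $\mathrm{snr}\ge1$. First, an estimator is constructed whose error is bounded for every input distribution. Second, under a $p$th moment constraint in dimension $d$, the minimax error is shown to be of order $n^{-1/2}+\min\{1,(\mathrm{snr}^{d/2}/(n\log n))^{p/(p+d)}\}$. Third, the exact order is found for scalar inputs with light tails, where a factor $\log\log n$ appears. The estimator is asymptotically normal and efficient whenever the input has $d$ moments. All results carry over to the minimum mean squared error (MMSE).

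## I. Introduction

Let $Y_1,\dots,Y_n$ be independent copies of
$$Y=MX+Z,\qquad M=\sqrt{\mathrm{snr}},$$
where $X\in\mathbb R^d$ has an unknown law and $Z$ is an independent standard Gaussian vector. Write $f$ for the density of $Y$ and $\rho=\nabla f/f$ for its score. The quantity of interest is the *Fisher information*
$$I(f)=\int_{\mathbb R^d}|\rho|^2f .$$
It determines the MMSE through Brown's identity [1],
$$I(f)=d-\mathrm{snr}\cdot\mathrm{mmse}(X|Y).\tag{1}$$

Kernel estimators of $I(f)$ go back to Bhattacharya [2]. Donoho [3] showed that over unrestricted densities the data support only lower confidence bounds. Cao *et al.* [4], [5] obtained finite-sample bounds and specialized them to Gaussian noise. Their result [4, Theorem 6] is the one improved here.

For smooth densities bounded away from zero, functionals of this type were treated by Birgé and Massart [6] and Laurent [7]. Kotekal [8] found minimax rates for the Fisher information of a Gaussian-smoothed density, given noiseless samples from a compactly supported Hölder density. Alghamdi and Calmon [9] estimate information measures from moments. Ghosh *et al.* [10] give a central limit theorem for estimating the entropy of a Gaussian mixture with bounded input. Here only noisy samples are available, and the input may be discrete and heavy-tailed.

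The closest recent work concerns estimation of the score [11]–[14], for which Liu [14] obtained exact minimax rates. Section II explains why those rates limit the standard estimators of $I(f)$, and Section IV goes below that limit.

Our method belongs to the tradition of polynomial approximation and moment matching begun in [15], [16]. For entropy, the effective sample size is known to be $n\log n$ [17]–[20]. Chebyshev polynomials and entire functions of a Poisson mean were used for related discrete problems in [21] and [22]. The difficulty specific to our problem is that estimating $f$ at a point requires a narrow kernel, whose variance would cancel the logarithmic gain.

The contributions are organized as follows.

- *Section II* reviews the known guarantees.
- *Section III* constructs the estimator. Theorem 1 bounds its error with no assumption on $X$.
- *Section IV* gives the main results. Theorems 2 and 3 are the exact minimax rates, and Theorem 4 establishes efficiency. Confidence bounds and the MMSE are also treated.
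- *Section V* lists examples, and *Section VI* concludes.

*Notation.* Throughout, $L=\log n$, $\phi$ is the standard Gaussian density, and $G$ is the law of $MX$, so that $f=G*\phi$. We write $\|U\|_2=(\mathbb EU^2)^{1/2}$. The symbol $|\cdot|$ denotes the Euclidean norm, or the total mass of a measure. Unless stated otherwise, the positive constants $c,C$, those implied by $\asymp$, and the threshold in "large $n$" depend only on $d$ and, where present, the tail index $p$ or $q$. The symbol $n^{-\infty}$ stands for a quantity that is $O(n^{-A})$ for every $A$. This symbol and $o(1)$ are uniform in all other variables.

## II. Available Estimators

For $d=1$, the clipped estimator of [4] is
$$\int_{-k_n}^{k_n}\min\{|f_n'/f_n|,\overline\rho\}\,|f_n'| ,$$
where $f_n,f_n'$ are kernel estimates and $\overline\rho$ is a known envelope of the score. Take $k_n=n^u$ and bandwidths $n^{-w_0},n^{-w_1}$ with $w_0<1/4$ and $w_1<1/6$. For fixed $\mathrm{snr}$ and $\mathbb EX^2<\infty$, [4, Theorem 6] bounds the error by
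$$O(n^{3u-w_0}+n^{2u-w_1}+n^{-u})$$
outside an event of probability $2e^{-cn^{1-4w_0}}+2e^{-cn^{1-6w_1}}$. The best exponent is just below $1/18$. For sub-Gaussian inputs the last term becomes negligible, and the best exponent is just below $1/6$. No lower bound is given there.

A second approach uses the score matching identity [23]. For a smooth, compactly supported vector field $s$, integration by parts gives
$$I(f)=\int\psi_sf+\mathcal D(s),\qquad \psi_s=-2\operatorname{div}s-|s|^2,\qquad \mathcal D(s)=\int|s-\rho|^2f.\tag{2}$$
A *one-step estimator* fits $s$ on half of the sample and averages $\psi_s$ over the other half. Its bias is exactly $-\mathbb E\mathcal D(s)$. By [14, Corollary 2], the minimax value of $\mathbb E\mathcal D(s)$ under $\mathbb E|X|^p\le1$ and $M\ge1$ has order
$$\min\{1,(M^d/n)^{p/(p+d)}\}.\tag{3}$$
For fixed $M$ and $p>d$ this is $o(n^{-1/2})$, so a parametric rate is to be expected in that range. However, no choice of $s$ can do better than (3). We therefore estimate the residual $\mathcal D(s)$ as well.

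## III. A Residual-Corrected Estimator

The input distribution will enter the bounds mainly through
$$T(t)=\int\min\{f(y),t\}\,dy .$$
This function is nondecreasing and at most one, and $T(bt)\le bT(t)$ for $b\ge1$. Also let
$$J(y)=1+\mathbb E[|Z|^2\mid Y=y],\qquad \psi=\psi_\rho=|\rho|^2-2\sum_i\partial_i^2f/f .$$

**Lemma 1.** *For every input distribution:*

*(a) $|\rho|^2\le J\le1+4\log(1/f)$, $|\partial^\alpha f|\le Jf$ for $|\alpha|\le2$, and $\mathbb Ee^{J(Y)/4}\le C$. Moreover, $\mathbb E\psi(Y)=I(f)$ and $\mathbb E\psi(Y)^2\le C$.*

*(b) $f(y+z)\ge f(y)\exp(\rho(y)\cdot z-|z|^2/2)$ for all $y,z$.*

*(c) $\int|\rho|^2f\,(1+f/t)^{-2}\le d\,T(t)$ for all $t>0$.*

*Proof:* See Appendix A.

Bounds of this kind are familiar from the study of regularized Bayes rules [11].

### A. Estimating the Score

Take two disjoint blocks of $m=\lfloor n/2\rfloor$ observations. Fix a smooth, even probability density $K_0$, supported in the unit ball, whose Fourier transform is nonnegative. The convolution square of an even bump function will do. Define the iterated twicing kernel $K$ (see [24]) by
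$$\widehat K(\xi)=1-\big(1-\widehat K_0(\xi/L^2)\big)^{\lceil L\rceil}.$$
Fix a smooth function $\zeta$ with $\zeta(t)=0$ for $t\le1$ and $\zeta(t)=1/t$ for $t\ge2$. Put $\kappa=L^{2d+6}$ and $\eta=\kappa^2L^2/n$. From the first block, form
$$f_n(y)=\frac1m\sum_{i=1}^mK(y-Y_i),\qquad s=\eta^{-1}\zeta(f_n/\eta)\,\nabla f_n .$$

**Lemma 2.** *Let $n$ be large. The kernel $K$ is supported in the ball of radius $2/L$, and $|K|,|\nabla K|\le\kappa$. For $|\alpha|\le2$ we have $\sup|\partial^\alpha(K*f-f)|\le n^{-\infty}$. At every $y$, $|s|\le Cn$ and*
$$\big\||s-\rho|^2\big\|_2\le CJ^2\min\{1,\eta/f\},\qquad \mathbb E(\psi_s-\psi)^2\le CJ^4\min\{1,\eta/f\}.\tag{4}$$
*If $f(y)\le\eta/2$, then also $\||s(y)|^2\|_2\le n^{-\infty}$.*

*Proof:* See Appendix B.

### B. Estimating the Residual

Let $D=\lceil\sqrt L/6\rceil$. Define a polynomial $P$, an entire function $\omega$, and coefficients $c_k$ and $g_k(j)$ by
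$$P(x)=(1-x)^D\prod_{i=1}^{D-1}\Big(1-\frac{x}{\sin^2(\pi i/D)}\Big)^2=1-\sum_{k=1}^{3D}c_kx^k,$$
$$\omega(z)=\frac12\Big(1-\frac{\sin\sqrt z}{\sqrt z}\Big),\qquad e^z\omega(z)^k=\sum_{j\ge0}g_k(j)\frac{z^j}{j!}.$$

**Lemma 3.** *For $x\in[0,1]$ and $t\ge0$,*
$$0\le P(x)\le e^{-Dx}\min\{1,(D^2x)^{-2}\},\qquad c\min\{1,t\}\le\omega(t)\le\min\{1,t\}.$$
*Furthermore, $\sum_k|c_k|\le(1+D^2)^{3D}$, $g_k(j)=0$ for $j<k$, and $|g_k(j)|\le3e^{k^2/4}$ for all $j$.*

*Proof:* See Appendix C.

Choose a window radius $a\in[L^{-1/2},1]$, and put
$$\beta=\int_{|z|\le a}e^{-|z|^2/2}dz\asymp a^d,\qquad \nu=m/2 .$$
Draw an independent $N^*\sim\mathrm{Poisson}(\nu)$. If $N^*\le m$, retain the first $N^*$ observations of the second block. For $y\in\mathbb R^d$, let $\xi_1,\dots,\xi_N$ be the retained observations within distance $a$ of $y$, in their original order.

For $1\le k\le N-1$, form $k+1$ consecutive groups of $\lfloor N/(k+1)\rfloor$ of these points. Let $B_1,B_2$ be the averages of $\nabla K(y-\xi)-s(y)K(y-\xi)$ over the first two groups. Let $A_3,\dots,A_{k+1}$ be the averages of $\beta K(y-\xi)$ over the other groups. Set
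$$V_k=(B_1\cdot B_2)A_3\cdots A_{k+1},\qquad W(y)=\frac{\beta N}{\nu}\sum_{k=1}^{\min\{3D,N-1\}}c_k\,g_k(N-1)\,V_k .$$
The estimator $I_{n,a}$ is the average of
$$\frac1m\sum_{i=m+1}^{2m}\psi_s(Y_i)+\mathbf 1\{N^*\le m\}\int W(y)\,dy\tag{5}$$
and the same expression with the blocks exchanged. Taking the expectation over $N^*$ removes the randomization without increasing any mean squared error.

The construction separates two tasks. The narrow kernel enters $W$ only to degree $O(\sqrt L)$, so it costs a factor $n^{o(1)}$ in variance. The local count $N$ supplies the gain of a factor $L$ in sample size.

### C. Analysis of the Estimator

**Theorem 1.** *Let $n$ be large, let $L^{-1/2}\le a\le1$, and put $H_a=\exp\big((\log L)^2/(100a^2)\big)$. For every input distribution and every $\mathrm{snr}$,*
$$\Big\|I_{n,a}-\frac1n\sum_{i=1}^n\psi(Y_i)\Big\|_2\le C\Big[T\Big(\frac1{a^dn\log n}\Big)+\frac{L^{5d+16}}n\operatorname{vol}\{f\ge H_a/n\}+n^{-3/4}\Big].\tag{6}$$
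*Consequently, $\|I_{n,a}-I(f)\|_2$ is at most $Cn^{-1/2}$ plus the right side of (6).*

*Proof:* See Appendix D.

Shrinking $a$ increases the first term and decreases the second. The next section shows that this trade-off yields the minimax rates.

## IV. Minimax Estimation of the Fisher Information

Consider the input classes
$$\mathcal P_p=\{\mathbb E|X|^p\le1\},\qquad \mathcal E_q=\{\mathbb Ee^{|X|^q}\le e\},\qquad \mathcal E_\infty=\{|X|\le1\}.$$
Up to a scale factor, which can be absorbed in $M$, the two cases of [4] are $\mathcal P_2$ and $\mathcal E_2$ with $d=1$. The minimax error over a class $\mathcal C$ is
$$\mathcal R_n(\mathcal C,M)=\inf_{\hat I}\sup_{X\in\mathcal C}\|\hat I(Y_1,\dots,Y_n)-I(f)\|_2 .$$

### A. Convergence Under a Moment Constraint

**Theorem 2.** *Let $d\ge1$ and $0<p<\infty$. Uniformly over $n\ge16$ and $M\ge1$,*
$$\mathcal R_n(\mathcal P_p,M)\asymp\frac1{\sqrt n}+\min\Big\{1,\Big(\frac{M^d}{n\log n}\Big)^{p/(p+d)}\Big\}.$$
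*For large $n$ this rate is attained by $I_{n,1}$, which depends on neither $p$ nor $M$.*

*Proof:* See Appendix F.

Thus $n$ is replaced by $n\log n$ in (3). For fixed $\mathrm{snr}$, the parametric rate is attainable if and only if $p\ge d$.

### B. Convergence Under Light Tails

**Theorem 3.** *Let $d=1$, $0<q\le\infty$, and $\ell=\log(e+n\log n/M)$. Uniformly over $n\ge16$ and $M\ge1$,*
$$\mathcal R_n(\mathcal E_q,M)\asymp\frac1{\sqrt n}+\min\Big\{1,\frac{M\ell^{1/q}}{n\log n}\Big(1+\frac{\sqrt\ell}{\log\log n}\Big)\Big\}.$$
*For large $n$ this rate is attained by $I_{n,a}$ with $a=\min\{1,\log L/(20\sqrt\ell)\}$.*

*Proof:* See Appendix G.

**Remark 1.** The quantity $M\ell^{1/q}$ is the effective width of the input. The analogy with entropy would suggest the rate $M\ell^{1/q}/(n\log n)$, and Theorem 3 shows that this is false. In particular, the second term of (6) cannot be deleted. The lower bound places light atoms midway between heavy ones. Observations from a light atom are then largely hidden by its neighbors, while the atom still contributes substantially to the MMSE.

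### C. Efficiency and Confidence

**Theorem 4.** *Fix $M$ and an input with $\mathbb E|X|^d<\infty$, and let $v_f=\operatorname{Var}\psi(Y)$. Then*
$$\sqrt n\,(I_{n,1}-I(f))\Rightarrow\mathcal N(0,v_f),\qquad n\,\mathbb E(I_{n,1}-I(f))^2\to v_f .$$
*Conversely, every sequence of estimators $\hat I_n$ satisfies*
$$\sup_{\mathcal F}\liminf_{n\to\infty}\max_{(h,G_1)\in\mathcal F}n\,\mathbb E_{G^{(n)}}\big(\hat I_n-I(G^{(n)}*\phi)\big)^2\ge v_f .\tag{7}$$
*Here $G^{(n)}=G+h(G_1-G)/\sqrt n$, and $\mathcal F$ ranges over finite sets of pairs with $h\ge0$ and $G_1$ a finitely supported law.*

*Proof:* See Appendix H.

At $p=d$ the bias (3) has order $n^{-1/2}$, and the logarithmic gain is what makes it negligible. This boundary case includes a complex-valued input of finite power, where $p=d=2$.

**Proposition 1.** *Let $p\ge d$ and $M\ge1$, and allow $c$ to depend on $M$. There is an absolute constant $\varepsilon_0>0$ such that, for all $n\ge1$ and $0<\varepsilon\le\varepsilon_0$,*
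$$\tfrac14e^{-Cn\varepsilon^2}\le\inf_{\hat I}\sup_{X\in\mathcal P_p}\mathbb P\big[|\hat I-I(f)|\ge\varepsilon\big]\le2e^{-cn\varepsilon^2}.$$

*Proof:* The lower bound is Lemma 4 in Appendix E. The upper bound uses the standard median device. By Theorem 2 and Chebyshev's inequality, $n_1=\lceil C_M/\varepsilon^2\rceil$ samples give an error below $\varepsilon$ with probability at least $3/4$. Take the median over $\lfloor n/n_1\rfloor$ disjoint blocks. By Hoeffding's inequality it fails with probability at most $e^{-\lfloor n/n_1\rfloor/8}$, a bound that is trivial when $n<n_1$. ∎

Precision $n^{-w}$ is therefore available with failure probability $2e^{-cn^{1-2w}}$ for every $w<1/2$. This improves both the precision and the confidence in [4, Theorem 6].

### D. Application to the MMSE

Since $MX=Y-Z$, we have $\mathrm{snr}\cdot\mathrm{mmse}(X|Y)=\mathrm{mmse}(Z|Y)$, so (1) needs no moment assumption. Because (1) is affine, the following is immediate.

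**Proposition 2.** *For known $\mathrm{snr}\ge1$ and each class $\mathcal C$ in Theorems 2 and 3, the minimax root mean squared error for $\mathrm{mmse}(X|Y)$ equals $\mathcal R_n(\mathcal C,M)/\mathrm{snr}$. For large $n$ it is attained up to constants by $(d-I_{n,a})/\mathrm{snr}$, with $a$ as in those theorems. In the setting of Theorem 4, $(d-I_{n,1})/\mathrm{snr}$ is efficient with asymptotic variance $v_f/\mathrm{snr}^2$.*

## V. Examples

The table evaluates Theorems 2 and 3 for $d=1$. In the last two rows, $b\in(1,2)$ is fixed and the constants may depend on it.

| Input | $\mathrm{snr}$ | Minimax error for $I(f)$ |
|---|---|---|
| $\mathcal P_p$, $p\ge1$ | fixed | $n^{-1/2}$ |
| $\mathcal P_p$, $p<1$ | fixed | $(n\log n)^{-p/(p+1)}$ |
| unit power | any value $\ge1$ | $n^{-1/2}+\min\{1,\mathrm{snr}^{1/3}(n\log n)^{-2/3}\}$ |
| sub-Gaussian | $n^b$ | $\sqrt{\mathrm{snr}}/(n\log\log n)$ |
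| bounded | $n^b$ | $\sqrt{\mathrm{snr}}/(n\sqrt{\log n}\,\log\log n)$ |

For a standard Gaussian input, $\psi(y)=2/(1+\mathrm{snr})-y^2/(1+\mathrm{snr})^2$, and the variance in Theorem 4 is $2/(1+\mathrm{snr})^2$.

## VI. Conclusion

The minimax errors for the Fisher information and the MMSE in Gaussian noise have been determined up to constants for $\mathrm{snr}\ge1$. The results cover moment constraints in every dimension and light tails in one dimension, which includes both cases of [4]. The exact logarithmic factor for light tails with $d\ge2$ and growing $\mathrm{snr}$ is not determined here. The constants are large, and no claim is made about performance at moderate sample sizes.

## Appendix A. A Proof of Lemma 1

(a) Differentiating $f=G*\phi$ gives
$$\rho(y)=-\mathbb E[Z\mid Y=y],\qquad \partial_i\partial_jf(y)/f(y)=\mathbb E[Z_iZ_j\mid Y=y]-\delta_{ij}.$$
Hence $|\rho|^2\le J$ and $|\partial^\alpha f|\le Jf$. By Jensen's inequality,
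$$e^{(J(y)-1)/4}f(y)\le\int e^{|y-x|^2/4}\phi(y-x)\,dG(x).$$
The right side is at most one, and its integral over $y$ is $2^{d/2}$. This gives the two bounds on $J$. The claims about $\psi$ follow from $|\psi|\le CJ$ and $\int\partial_i^2f=0$.

(b) Apply Jensen's inequality to $f(y+z)/f(y)=e^{-|z|^2/2}\,\mathbb E[e^{-Z\cdot z}\mid Y=y]$.

(c) The formulas in (a) give $\operatorname{div}\rho=\operatorname{tr}\operatorname{Cov}(Z\mid Y=y)-d\ge-d$. Let $u=tf/(t+f)\le\min\{f,t\}$. The integral in question is
$$\int\nabla u\cdot\rho=-\int u\operatorname{div}\rho\le d\,T(t).$$
Integration by parts is valid because $u\rho$, $\nabla u\cdot\rho$, and $u\operatorname{div}\rho$ are dominated by the integrable function $CJf$. ∎

## Appendix B. A Proof of Lemma 2

Let $j=\lceil L\rceil$ and $|\alpha|\le2$. The kernel $K$ is a linear combination of the first $j$ convolution powers of $L^{2d}K_0(L^2\,\cdot)$, which gives its support. Since $0\le\widehat K(\xi)\le j\widehat K_0(\xi/L^2)$, Fourier inversion gives $|\partial^\alpha K|\le CL^{2d+5}$. Since $1-\widehat K_0(\xi)\le|\xi|^2/2$ and $|\widehat f(\xi)|\le e^{-|\xi|^2/2}$,
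$$|\partial^\alpha(K*f-f)|\le\int|\xi|^{|\alpha|}\Big(\frac{|\xi|^2}{2L^4}\Big)^je^{-|\xi|^2/2}d\xi\le CL^{-4j}\,\Gamma(j+d/2+1)\le n^{-\infty}.$$
The functions $\zeta$ and $\zeta'$ are bounded, so always $|s|\le Cn$ and $|\psi_s|\le Cn^2$.

Fix $y$ and let $g=\max\{f(y),\eta\}$. For $|z|\le2/L$, considering $|x|\le L$ and $|x|>L$ separately shows that $\phi(x+z)\le e^2\phi(x)+n^{-\infty}$. Hence $\mathbb P[|Y-y|\le2/L]\le Cg$, and $\partial^\alpha K(y-Y)$ has variance at most $C\kappa^2g$. By Bernstein's inequality and the bias bound, the event
$$|\partial^\alpha f_n(y)-\partial^\alpha f(y)|\le\tfrac14\sqrt{\eta g}\quad\text{for all }|\alpha|\le2$$
fails with probability at most $Ce^{-cn\eta/\kappa^2}=Ce^{-cL^2}$. On this event the following hold.

- If $f(y)\ge4\eta$, then $f_n(y)\ge7f(y)/8>2\eta$, so $s=\nabla f_n/f_n$ near $y$. Also $|\partial^\alpha f_n/f_n-\partial^\alpha f/f|\le CJ\sqrt{\eta/f}$. Therefore $|s-\rho|\le CJ\sqrt{\eta/f}$ and $|\psi_s-\psi|\le CJ^2\sqrt{\eta/f}$.
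- If $f(y)<4\eta$, then $|\partial^\alpha f_n|\le5J\eta$. Therefore $|s-\rho|\le CJ$ and $|\psi_s-\psi|\le CJ^2$.
- If $f(y)\le\eta/2$, then $f_n(y)<\eta$, so $s(y)=0$.

Off the event, use the deterministic bounds on $s$ and $\psi_s$. Their contribution is absorbed in (4) because $\min\{1,\eta/f\}\ge1/n$. ∎

## Appendix C. A Proof of Lemma 3

For $x=\sin^2\vartheta$, the product formula for the Fejér kernel reads
$$\prod_{i=1}^{D-1}\Big(1-\frac{x}{\sin^2(\pi i/D)}\Big)=\frac{\sin^2D\vartheta}{D^2\sin^2\vartheta}\le\min\Big\{1,\frac1{D^2x}\Big\}.$$
This proves the bound on $P$. All roots of $P$ are at least $D^{-2}$ and $P(0)=1$, which bounds $\sum|c_k|$.

The function $\omega$ is positive on $(0,\infty)$, is at most $\min\{1,t/12\}$ there, behaves like $t/12$ at zero, and tends to $1/2$ at infinity. This proves the bounds on $\omega$. Since $\omega(0)=0$, we have $g_k(j)=0$ for $j<k$.

From $\sin z/z=\int_0^1\cos(tz)\,dt$ we get $|\omega(z^2)|\le e^{|\operatorname{Im}z|}$. For $j\ge1$, Cauchy's formula on the circle of radius $j$ gives
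$$|g_k(j)|\le\frac{j!\,e^j}{2\pi j^j}\int_{-\pi}^{\pi}e^{-2j\sin^2(\vartheta/2)+k\sqrt j|\sin(\vartheta/2)|}d\vartheta\le\frac{e\sqrt j}{2\pi}e^{k^2/4}\int_{\mathbb R}e^{-j\vartheta^2/\pi^2}d\vartheta\le3e^{k^2/4}.$$
Here we used $j!\le e\sqrt j\,(j/e)^j$, $kt-t^2\le k^2/4$, and $|\sin(\vartheta/2)|\ge|\vartheta|/\pi$. ∎

## Appendix D. A Proof of Theorem 1

Let $\tau=1/(a^dnL)$, so that $1/(nL)\le\tau\le\eta\le L^C\tau$. Lemma 1(a) implies
$$\int J^4\min\{f,\eta\}\le L^CT(\tau)+n^{-\infty},\qquad \sup_yJ^2\min\{f,\eta\}\le CL^2\eta .\tag{8}$$
For the first bound, split the integral at $J=L^2$ and use the exponential moment. For the second, use $J\le1+4\log(1/f)$.

For the analysis, extend the second block to an infinite i.i.d. sequence, so that $U=\int W$ is defined for every $N^*$. The retained points then form a Poisson process of intensity $\nu f$, independent of $s$.

**Step 1: The conditional mean.** Fix $y$ and put $b=\mathbb P[|Y-y|\le a]$ and $\Lambda=\nu b$. Integrating Lemma 1(b) over $|z|\le a$ gives
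$$b\ge\beta f,\qquad b\ge ca^{d+1}|\nabla f|.\tag{9}$$
The first bound uses the symmetry of the ball, and the second uses $e^t\ge\max\{t,0\}$. Define
$$A=\frac{\beta f}b\in(0,1],\quad B=\frac{\nabla f-sf}b,\quad \bar A=\frac{\beta\,K*f}b,\quad \bar B=\frac{\nabla K*f-s\,(K*f)}b .$$

The count $N$ is Poisson with mean $\Lambda$. Given $N$, the points $\xi_i$ are i.i.d. with density $f/b$ on the window, which contains the support of $K(y-\cdot)$. Thus $\mathbb E[V_k\mid N,s]=|\bar B|^2\bar A^{k-1}$ for $N\ge k+1$. By the definition of $g_k$ and its vanishing for $j<k$,
$$\mathbb E\big[Ng_k(N-1);N\ge k+1\big]=\Lambda\omega(\Lambda)^k .$$
Consequently,
$$\mathbb E[W\mid s]=\beta b\sum_kc_k|\bar B|^2\bar A^{k-1}\omega(\Lambda)^k .$$

Lemma 2 and (9) give
$$|\bar A-A|+|\bar B-B|\le n^{-\infty}/b,\qquad |\bar A|\le C\kappa,\qquad |B|+|\bar B|\le n^{1+o(1)}.$$
Also $(C\kappa)^{3D}\sum|c_k|\le n^{o(1)}$. Replacing $\bar A,\bar B$ by $A,B$ therefore changes $\mathbb E[W\mid s]$ by at most $n^{-\infty}\omega(\Lambda)\le n^{-\infty}\Lambda$. Since $\int\Lambda\,dy\le Cn$ and $\beta b|B|^2/A=|s-\rho|^2f$, we obtain
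$$\big|\mathbb E[U\mid s]-\mathcal D(s)\big|\le\int|s-\rho|^2f\,P(A\omega(\Lambda))\,dy+n^{-\infty}.\tag{10}$$

**Step 2: The bias.** By Minkowski's inequality, the $\|\cdot\|_2$ norm of the integral in (10) is at most
$$\int\big\||s-\rho|^2\big\|_2\,f\,P(A\omega(\Lambda))\,dy .$$
We split this into three regions.

*Region 1: $\Lambda\le1$.* Here $f\le1/(\nu\beta)\le\eta/2$, so $\||s-\rho|^2\|_2\le2|\rho|^2+n^{-\infty}$ by Lemma 2. Moreover,
$$D^2A\omega(\Lambda)\ge cD^2\beta\nu f\ge cf/\tau .$$
Hence $P(A\omega(\Lambda))\le C(1+f/\tau)^{-2}$. By Lemma 1(c), this region contributes at most $CT(\tau)+n^{-\infty}$.

*Region 2: $\Lambda>1$ and $A\ge L^{-1/4}$.* Here $P(A\omega(\Lambda))\le e^{-cL^{1/4}}$. By (4) and (8), the contribution is at most
$$Ce^{-cL^{1/4}}L^CT(\tau)+n^{-\infty}\le CT(\tau)+n^{-\infty}.$$

*Region 3: $\Lambda>1$ and $A<L^{-1/4}$.* We show that each such $y$ is near a region of high density. Choose $y_1$ in the window at which $f$ is at least its average over the window. Then
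$$f(y_1)\ge c/n,\qquad f(y_1)\ge e^{-1/2}L^{1/4}f(y).$$
Lemma 1(b) at $y_1$, with $z=y-y_1$, yields $a|\rho(y_1)|\ge\frac14\log L-1$. For large $n$ it follows that $|\rho(y_1)|\ge r:=\log L/(5a)$.

Apply Lemma 1(b) at $y_1$ again, for $z$ in the unit ball centered at $r\rho(y_1)/|\rho(y_1)|$. This gives
$$f(y_1+z)\ge\frac cn\,e^{r(r-1)-(r+1)^2/2}\ge\frac{e^{r^2/4}}n=\frac{H_a}n .$$
Since $r+2\le L$, the ball of radius $L$ around $y$ contains a unit ball on which $f\ge H_a/n$. By Fubini's theorem, Region 3 has volume at most $L^d\operatorname{vol}\{f\ge H_a/n\}$. By (4) and (8), the integrand is at most $CL^2\eta$. This produces the second term of (6).

**Step 3: The variance.** Each group has at least $N/(8D)$ points. The terms averaged in $B_1,B_2$ have norm at most $\kappa(1+|s|)$, and $|A_i|\le C\kappa$. Hence
$$\mathbb E[V_k^2\mid N,s]\le(C\kappa)^{6D}\Big(|\bar B|^2+\frac{8D\kappa^2(1+|s|)^2}N\Big)^2 .$$
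For $k\le3D$, Lemma 3 gives $|g_k(j)|\le n^{1/16+o(1)}$. Therefore
$$\mathbb E[W^2\mid N,s]\le n^{-15/8+o(1)}\big(N|\bar B|^2+1+|s|^2\big)^2\,\mathbf 1\{N\ge1\}.$$

We have $\mathbb EN^2=\Lambda+\Lambda^2$ and $\mathbb P[N\ge1]\le\min\{1,\Lambda\}$. If $\Lambda\le1$, use $|\bar B|\le\kappa(1+|s|)$. If $\Lambda>1$, then $b>1/\nu$, and Step 1 gives $\Lambda|\bar B|^2\le2\nu f|s-\rho|^2/\beta+n^{-\infty}$. In both cases,
$$\mathbb EW^2\le n^{-15/8+o(1)}\min\{1,\Lambda\}\,\big\|1+|s|^2+nf|s-\rho|^2\big\|_2^2 .$$
The last norm is at most $L^C$. For the term $nf|s-\rho|^2$, use (4) and (8). For $|s|^2$, use the last claim of Lemma 2 when $f\le\eta/2$, and use (4) with $J\le CL$ otherwise.

Next, $\phi(x+z)\le e^{|x|}\phi(x)$ for $|z|\le1$. Splitting at $|y-x|=L^{2/3}$ gives
$$b(y)\le C\int e^{|y-x|}\phi(y-x)\,dG(x)\le Ce^{L^{2/3}}f(y)+b_1(y),$$
where $b_1\ge0$ and $\int b_1\le n^{-\infty}$. Hence $\int\min\{1,\Lambda\}\le n^{1+o(1)}T(\tau)+n^{-\infty}$.

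Given $s$, the variables $W(y)$ and $W(y')$ are independent when $|y-y'|>2a$. It follows that
$$\mathbb E\operatorname{Var}(U\mid s)\le C\int\mathbb EW^2\le n^{-7/8+o(1)}T(\tau)+n^{-\infty}\le C\big(T(\tau)+n^{-3/4}\big)^2 .$$
Together with Step 2, this bounds $\|U-\mathcal D(s)\|_2$ by the right side of (6).

**Step 4: Conclusion.** By (2), the expression (5) minus the average of $\psi$ over the second block equals
$$\Big[\frac1m\sum_{i=m+1}^{2m}(\psi_s-\psi)(Y_i)-\int(\psi_s-\psi)f\Big]+\mathbf 1\{N^*\le m\}\big(U-\mathcal D(s)\big)-\mathbf 1\{N^*>m\}\mathcal D(s).$$
The bracket is centered given $s$. By (4) and (8), its second moment is at most $n^{-1}L^CT(\tau)+n^{-\infty}\le C(T(\tau)+n^{-3/4})^2$. The middle term has just been bounded. The last term has norm $n^{-\infty}$, because $\mathcal D(s)\le Cn^2$ and $\mathbb P[N^*>m]\le e^{-cn}$.

Averaging over the two orders of the blocks proves (6). If $n$ is odd, the unused observation changes the average of $\psi$ by $O(1/n)$ in norm. The final claim of the theorem follows from Lemma 1(a). ∎

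## Appendix E. Auxiliary Results for the Lower Bounds

For a finitely supported nonnegative measure $\mu$, define
$$\mathcal M(\mu)=\int\min_{g\in\mathbb R^d}\int|x-g|^2\phi(y-x)\,d\mu(x)\,dy .\tag{11}$$
The minimizer is the posterior mean. The functional $\mathcal M$ is homogeneous and superadditive, hence concave. By (1), $I(G*\phi)=d-\mathcal M(G)$. Let $e_1$ be the first coordinate vector.

**Lemma 4.** *Let $M\ge1$. For every class $\mathcal C$ of Section IV, every estimator, and $0<\varepsilon\le\varepsilon_0$,*
$$\sup_{X\in\mathcal C}\mathbb P\big[|\hat I-I(f)|\ge\varepsilon\big]\ge\tfrac14e^{-Cn\varepsilon^2}.$$
*In particular, $\mathcal R_n(\mathcal C,M)\ge c/\sqrt n$.*

*Proof:* The laws $G_t=(1-t)\delta_0+t\delta_{e_1}$ have $|X|\le1$, so they belong to every class. The function $h(t)=\mathcal M(G_t)$ is concave, $h(t)\le t$, and $h_0:=h(1/2)>0$. Comparison with the chord ending at $1/2$ shows that every chord of $h$ within $[0,h_0/2]$ has slope at least $h_0$.

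Let $\varepsilon_0=h_0^2/8$, $t=h_0/4$, and $t'=t+2\varepsilon/h_0$. The two Fisher informations differ by at least $2\varepsilon$. By data processing from the Bernoulli labels, the relative entropy between the two samples is at most $Cn\varepsilon^2$. The Bretagnolle–Huber inequality [25, Chapter 2] states that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. This proves the first claim. For the second, take $\varepsilon=\varepsilon_0/\sqrt n$. ∎

**Lemma 5.** *There are absolute constants $c,C_*$ with the following property. For each integer $Q\ge2$, there are laws $\pi_0,\pi_1$ on $[0,Q^2]$ with equal moments up to order $Q$, common mean $\bar v\le C_*-1$, and*
$$\int\frac v{v+t}\,d(\pi_1-\pi_0)(v)\ge ce^{-3t}\qquad\text{for all }t>0 .$$

*Proof:* For $x$ in $\mathcal S=\{2,3\}\cup\{1,4,\dots,Q^2\}$, let $w_x=\prod_{x'\in\mathcal S\setminus\{x\}}x'/(x'-x)$. By Lagrange interpolation at zero, the signed measure $\Pi=\sum_xw_x\delta_x-\delta_0$ annihilates polynomials of degree at most $Q$. Partial fractions give
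$$\int\frac v{v+t}\,d\Pi(v)=\prod_{x\in\mathcal S}\frac x{x+t}\ge e^{-t\sum1/x}\ge e^{-3t}.$$
The weights $w_2,w_3$ are bounded uniformly in $Q$ because $\sum i^{-2}<\infty$. For the remaining weights,
$$|w_{i^2}|=\frac{2(Q!)^2}{(Q-i)!\,(Q+i)!}\cdot\frac6{|i^2-2|\,|i^2-3|}\le\frac C{i^4}.$$
Thus the positive and negative parts of $\Pi$ have a common mass in $[1,C]$ and bounded first moments. Normalize them to obtain $\pi_1$ and $\pi_0$. ∎

The next lemma adapts the Poissonized moment matching argument of [18], [19]. Fix $Q=\lceil6L\rceil$. Given $\gamma>0$, points $z_1,\dots,z_k$, and a finitely supported measure $\sigma\ge0$, define
$$\mu_v=\delta_0+\gamma\sum_{j=1}^k(\sigma+v_j\delta_0)*\delta_{z_j},\qquad G_v=\frac{\mu_v}{|\mu_v|},\qquad v\in[0,Q^2]^k .$$

**Lemma 6.** *Fix $c_0>0$. Let $F:[0,Q^2]\to[0,Q^4]$ satisfy $\Delta:=\int F\,d(\pi_1-\pi_0)\ge c_0$. Suppose that:*

*(i) $n^{c_0}\le k\le n^2$ and $k\gamma(1+|\sigma|)\le1$;*

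*(ii) $\chi:=2n\gamma Q^4\int\phi^2/(\sigma*\phi+Q^2\phi)\le Q/8$;*

*(iii) whenever $\sum v_j\le C_*k$, the input with $MX\sim G_v$ lies in $\mathcal C$, and*
$$\Big|\mathcal M(\mu_v)-\gamma\sum_jF(v_j)\Big|\le k\gamma\Delta/8 .$$

*Then $\mathcal R_n(\mathcal C,M)\ge ck\gamma\Delta$ for $n\ge n_0(c_0)$.*

*Proof:* Under hypothesis $i\in\{0,1\}$, draw the $v_j$ independently from $\pi_i$, and write $F_i=\int F\,d\pi_i$. By Chebyshev's inequality, with probability $1-o(1)$ the averages of $v_j$ and $F(v_j)$ are within $k^{-1/3}$ of their means. On this event (iii) applies, and $|\mu_v|$ is within $k^{-1/3}$ of
$$\bar\mu=1+k\gamma(|\sigma|+\bar v)\in[1,C].$$
Since $Q^4k^{-1/3}\to0$, it follows that
$$\big|\mathcal M(G_v)-k\gamma F_i/\bar\mu\big|\le k\gamma\Delta/(4\bar\mu).$$
So the Fisher informations under the two hypotheses lie in intervals at distance $k\gamma\Delta/(2\bar\mu)$ from each other.

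Now observe a Poisson process of intensity $2n\,\mu_v*\phi$. It is the superposition of a process that does not depend on $v$ and translates of $k$ independent processes, of intensities $\lambda_{v_j}=2n\gamma(\sigma*\phi+v_j\phi)$. Let $\mathcal L_t$ be the likelihood ratio of the process with intensity $\lambda_t$ to the process with intensity $\lambda_{Q^2}$. Under the latter, the exponential formula for Poisson processes gives
$$\mathbb E[\mathcal L_t\mathcal L_{t'}]=\exp\int\frac{(\lambda_t-\lambda_{Q^2})(\lambda_{t'}-\lambda_{Q^2})}{\lambda_{Q^2}}=e^{\chi(1-t/Q^2)(1-t'/Q^2)} .$$
Expanding the exponential and using the matched moments,
$$\Big\|\int\mathcal L_t\,d(\pi_1-\pi_0)(t)\Big\|_2^2\le\sum_{l>Q}\frac{\chi^l}{l!}\le\sum_{l>Q}(e/8)^l\le e^{-Q}.$$
The total variation distance between the two hypotheses is therefore at most $ke^{-Q/2}\le1/n$.

With probability $1-o(1)$, uniformly in $v$, the process has at least $n$ points. Given $v$ and this event, $n$ of them chosen at random form an i.i.d. sample from $G_v*\phi$. An estimator with worst-case error below $ck\gamma\Delta$, for small $c$, would then give a test with total error probability below $1/2$. This contradicts the total variation bound. ∎

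## Appendix F. A Proof of Theorem 2

Let $\theta=p/(p+d)$. Bounded values of $n$ are covered by Lemma 4 and $0\le I(f)\le d$, so let $n$ be large.

**Upper bound.** Since $\mathbb E|Y|^p\le CM^p$, we have $T(t)\le C(tr^d+M^pr^{-p})$ for every $r>0$. Optimizing over $r$ gives
$$T(t)\le C\min\{1,(M^dt)^\theta\}.$$
Also $\operatorname{vol}\{f\ge t\}\le T(t)/t$. For $a=1$, the second term of (6) is thus at most
$$CL^{5d+17}H_1^{\theta-1}\min\{1,(M^d/(nL))^\theta\}.$$
The factor $L^{5d+17}H_1^{\theta-1}$ tends to zero. Hence
$$\Big\|I_{n,1}-\frac1n\sum_i\psi(Y_i)\Big\|_2\le C\min\Big\{1,\Big(\frac{M^d}{nL}\Big)^\theta\Big\}+Cn^{-3/4},\tag{12}$$
which gives the upper bound.

**Lower bound.** In Lemma 6 take $\sigma=\delta_{e_1}$ and $\gamma=1/(16nQ)$. Condition (ii) holds because its integral is at most $Q^{-2}$. Let
$$F(v)=\mathcal M(\delta_{e_1}+v\delta_0)=\int\phi(y-e_1)\,\frac v{v+\phi(y-e_1)/\phi(y)}\,dy .$$
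Then $0\le F\le1$, and $\Delta\ge c$ by Lemma 5.

Let $k$ be any integer satisfying (i), and put $r=\lceil k^{1/d}\rceil$. Choose distinct points $z_1,\dots,z_k$ in $h\{r+1,\dots,2r\}^d$, where $h\ge1$ is a constant fixed below. Put $z_0=0$. Superadditivity gives $\mathcal M(\mu_v)\ge\gamma\sum F(v_j)$.

For the reverse bound, choose $g$ in (11) as follows. Find the center $z_i$ nearest to $y$, and use the posterior mean under the $i$th pair of atoms alone, with $g=0$ if $i=0$. Suppose that $y=x+Z$, where $x$ belongs to cluster $j$. Then
$$|g-x|\le2|Z|+2,\qquad |z_i-z_j|\le2|Z|+2 .$$
Write $\Xi(t)=\mathbb E[(2|Z|+2)^2;\,2|Z|+2\ge t]$. Separating the cases $i=j$ and $i\ne j$ gives
$$0\le\mathcal M(\mu_v)-\gamma\sum_jF(v_j)\le\gamma\sum_j(1+v_j)\,\Xi(h)+\Xi(r).$$
The last term is $n^{-\infty}$. For a sufficiently large constant $h$, the approximation in (iii) therefore holds. Moreover, when $\sum v_j\le C_*k$,
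$$G_v(\mathbb R^d\setminus\{0\})\le Ck\gamma,\qquad \operatorname{supp}G_v\subset\{|x|\le Ck^{1/d}\}.\tag{13}$$

Now take $k=\lfloor c_1\gamma^{-1}\min\{1,(M^d\gamma)^\theta\}\rfloor$ with $c_1$ small. Since $M\ge1$, we have $k\ge n^{(1-\theta)/2}$, and (i) holds. By (13), the $p$th moment of $G_v$ is at most $C\gamma k^{1+p/d}\le M^p$. Lemma 6 yields
$$\mathcal R_n(\mathcal P_p,M)\ge ck\gamma\ge c\min\{1,(M^d/(nL))^\theta\}.$$
Lemma 4 supplies the term $n^{-1/2}$. ∎

## Appendix G. A Proof of Theorem 3

Again let $n$ be large. Write $u=nL/M$, so that $\ell=\log(e+u)\le2L$.

**Upper bound.** The stated radius satisfies $a\ge L^{-1/2}$ and
$$\log H_a=\max\{(\log L)^2/100,\,4\ell\}\ge(\log L)^2/200+\ell .$$
Since $\operatorname{vol}\{f\ge H_a/n\}\le n/H_a$, the second term of (6) is at most $Ce^{-\ell}\le C\min\{1,1/u\}$.

For $X\in\mathcal E_q$, Markov's inequality gives $\mathbb P[|X|>\ell^{1/q}]\le e^{1-\ell}$. Splitting the integral defining $T$ at $|y|=M\ell^{1/q}+L$ yields
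$$T\Big(\frac1{anL}\Big)\le\frac{2(M\ell^{1/q}+L)}{anL}+e^{1-\ell}+n^{-\infty}\le\frac{C\ell^{1/q}}{au}+Cn^{-3/4}.$$
The upper bound follows from Theorem 1, $T\le1$, and $1/a\asymp1+\sqrt\ell/\log L$.

**First lower bound.** If $M<n^{1/4}$, the claimed rate has order $n^{-1/2}$ and Lemma 4 suffices. Assume from now on that $M\ge n^{1/4}$. For a sufficiently small $c_q>0$, an input lies in $\mathcal E_q$ whenever
$$|X|\le c_q\ell^{1/q}\quad\text{and}\quad\mathbb P[X\ne0]\le e^{-\ell/2}.\tag{14}$$

Use the construction of Appendix F with $k=\lfloor c_1\min\{\gamma^{-1},M\ell^{1/q}\}\rfloor$. Since $\min\{1,\ell^{1/q}/u\}\le Ce^{-\ell/2}$, (13) implies (14) when $c_1$ is small. Lemma 6 gives
$$\mathcal R_n(\mathcal E_q,M)\ge c\min\{1,\ell^{1/q}/u\}.$$
With Lemma 4, this settles the case $\sqrt\ell\le\log L$.

**Second lower bound.** Suppose that $\sqrt\ell>\log L$. With $R=\sqrt\ell/2$ and small constants $c_1,c_2$, set
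$$\sigma=\tfrac14e^{R^2/2}(\delta_{-R}+\delta_R),\quad \gamma=\frac{c_2R}{nQ\log Q},\quad k=\Big\lfloor\frac{c_1M\ell^{1/q}}R\Big\rfloor,\quad z_j=2R(k+j).$$
Call the atoms at $z_j$ *light* and those at $z_j\pm R$ *heavy*. Neighboring copies of $\sigma$ share an atom location.

*Membership and condition (i).* Here $\ell\to\infty$, $u\ge e^\ell/2$, and $n^{1/5}\le k\le n^2$. All atoms lie in $[0,5Rk]$, and
$$k\gamma(C_*+|\sigma|)\le C\ell^{1/q}e^{\ell/8}/u\le e^{-\ell/2}.$$
Thus (i) holds, and (14) holds whenever $\sum v_j\le C_*k$.

*Condition (ii).* Since $\sigma*\phi(y)=\frac12\cosh(Ry)\phi(y)$,
$$\int\frac{\phi^2}{\sigma*\phi+Q^2\phi}\le\int\min\{Q^{-2},4e^{-R|y|}\}\,dy\le\frac{C\log Q}{RQ^2}.$$
Hence (ii) holds for small $c_2$.

*The function $F$.* Call $[z_j-R,z_j+R]$ an interior cell if $2\le j\le k-1$. The restriction of $\mu_v$ to such a cell is a translate of $\gamma(2\sigma+v_j\delta_0)$. For the measure $2\sigma+v\delta_0$, the inner minimum in (11) equals
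$$R^2\phi(y)\Big[\cosh Ry-\frac{\sinh^2Ry}{v+\cosh Ry}\Big].$$
Let $F(v)$ be its integral over $[-R,R]$, which can be written as
$$F(v)=R^2\int_{-R}^R\phi(y)\Big[\frac1{\cosh Ry}+\frac{\sinh^2Ry}{\cosh Ry}\cdot\frac v{v+\cosh Ry}\Big]dy .$$
The bracket equals $(1+v\cosh Ry)/(v+\cosh Ry)\le Q^2$, so $0\le F\le Q^4$. By Lemma 5, every $y$ contributes nonnegatively to $\Delta$. Keeping only $1/R\le y\le2/R$ gives
$$\Delta\ge cR .$$

*The approximation in (iii).* Discarding the atoms outside each interior cell gives $\mathcal M(\mu_v)\ge\gamma\sum_{j=2}^{k-1}F(v_j)$. For the reverse bound we choose $g$ in (11) explicitly.

For $y$ in an interior cell, let $g$ be the posterior mean under the three atoms of that cell. Any other atom $x$ is at distance at least $R$ from $y$ if it is light, $2R$ if it is heavy, and $2Rk$ if it is the origin. In each case $|x-g|\le3|x-y|$. Summed over all interior cells, these other atoms contribute at most
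$$9k\gamma\Big(Q^2\,\mathbb E[Z^2;|Z|\ge R]+e^{R^2/2}\,\mathbb E[Z^2;|Z|\ge2R]\Big)+n^{-\infty}=o(k\gamma),$$
because $R\ge\frac12\log L$.

For $y<Rk$, take $g=0$. Every nonzero atom satisfies $x-y\ge x/2\ge Rk$, so the cost is $n^{-\infty}$.

For all remaining $y$, take $g=y$. The origin contributes $n^{-\infty}$. The other atoms are spaced $R\ge1$ apart, and only four of them lie outside the interior cells. Summing their Gaussian tails bounds the cost by
$$C\gamma(e^{R^2/2}+Q^2)\le C\gamma n^{1/8}=o(k\gamma).$$

Finally, $\gamma(F(v_1)+F(v_k))\le2\gamma Q^4=o(k\gamma)$. This verifies (iii), and Lemma 6 gives
$$\mathcal R_n(\mathcal E_q,M)\ge ck\gamma R\ge c\,\frac{M\ell^{1/q}}{nL}\cdot\frac{\sqrt\ell}{\log L}.$$
Together with Lemma 4, this completes the proof. ∎

## Appendix H. A Proof of Theorem 4

After rescaling $X$ and $M$, (12) applies with $p=d$. Its right side is then $O((n\log n)^{-1/2})$. The first two claims follow from Lemma 1(a) and the central limit theorem.

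For (7) we use the local asymptotic minimax theorem [26, Theorem 25.21]. For squared error it states the following. Suppose a real functional is differentiable relative to a tangent set that is a convex cone. Then the local minimax risk, formed as in (7) over finite subsets of that cone, is at least the second moment of the efficient influence function.

Let $G_1$ be finitely supported, and put $f_1=G_1*\phi$ and $f_t=(1-t)f+tf_1$, with scores $\rho_1$ and $\rho_t$. In this proof, constants may depend on $G$ and $G_1$. We have
$$f(y)\ge ce^{-(|y|+C)^2/2},\qquad f_1(y)\le Ce^{-|y|^2/2+C|y|}.$$
Hence $J\le C(1+|y|^2)$, and $f_1^2/f$ is integrable against every polynomial. By dominated convergence, the path $f_t$, $t\ge0$, is differentiable in quadratic mean with score $g=f_1/f-1\in L^2(f)$. The nonnegative multiples of these scores form a convex cone.

The same bounds and Lemma 1(a) justify (2) for the density $f_t$ and the field $s=\rho$. Since $\rho_t-\rho=tf_1(\rho_1-\rho)/f_t$,
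$$I(f_t)=\int\psi f_t+t^2\int\frac{f_1^2|\rho_1-\rho|^2}{f_t}=I(f)+t\int(\psi-I(f))\,g\,f+O(t^2).$$
Thus $\psi-I(f)$ is an influence function.

Suppose that $w\in L^2(f)$ has mean zero and is orthogonal to every score. Taking $G_1=\delta_x$ gives $\int w(y)\phi(y-x)\,dy=0$ for all $x$, with absolute convergence. Completeness of the Gaussian location family forces $w=0$. The scores therefore span a dense subspace of the mean-zero functions in $L^2(f)$. Hence $\psi-I(f)$ is the efficient influence function, and (7) follows. ∎
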